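# A One-Coin Proof of the Complexity of Semi-Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper simplifies the proof of de Campos and Cozman's theorem that exact inference in semi-qualitative probabilistic networks (SQPNs) is $\mathrm{NP}^{\mathrm{PP}}$-complete. We first obtain hardness from one identity: if the query asks whether a fair coin agrees with a formula $\phi$, then observing heads changes the probability of the query by $P(\phi)-1/2$. We then examine a convention that the original membership argument uses tacitly and ours uses explicitly, namely that assignments are written with polynomially many bits. We show that removing this convention would place the existential theory of the reals in $\mathrm{NP}^{\mathrm{PP}}$.

## 1 Introduction

A semi-qualitative probabilistic network gives numeric tables for some of its variables and only inequalities for the others [12]. The basic question about such a network is whether an observation can raise, or lower, the probability of a query. Section 2 recalls the inequalities that are allowed.

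De Campos and Cozman [3, Theorem 1] showed that this question is $\mathrm{NP}^{\mathrm{PP}}$-complete, and later studied it for polytrees [4]. Their reduction encodes a formula as a network, following Park and Darwiche [10]. It then attaches an evidence node of unknown probability and a noisy query node, and analyzes a joint optimization over the evidence node and the inputs. Related proofs for credal networks [2, 7] deal with bounds on a probability, so they do not cover the passage to the sign of an influence.

In Section 3 we make that passage with one fair coin and one logic gate. The device is the classical one-time pad [13]. It fixes the prior of the query at $1/2$, and the joint optimization disappears. We keep the source problem and the encoding of formulas from [3, 10], and we finish with an averaging step that also appears in Mauá et al. [7, Lemma 2].

Finally, Section 4 concerns the scope of the theorem and is not needed for its proof. Like the original, our upper bound covers all SQPNs and all qualitative relations, with assignments of polynomial length. We do not prove it for arbitrary real assignments. We show that the original argument does not do so either, and that any such proof would give an inclusion between complexity classes that is, to our knowledge, open.

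## 2 Qualitative probabilistic networks

Consider an acyclic digraph whose nodes are Boolean variables. We write $c$ and $\overline c$ for the events that $C$ is true and false. A *table* for $C$ lists a number $P(c|u)\in[0,1]$ for each configuration $u$ of the parents of $C$. One table per node determines a Bayesian network, in which the probability of a complete configuration is the product of the local probabilities.

A qualitative network constrains the tables without fixing them [14]. An *influence* of a parent $A$ on $C$ prescribes the sign ($\ge0$, $\le0$ or $=0$) of
$$P(c|a,u)-P(c|\overline a,u)$$
for every configuration $u$ of the other parents. *Situational* influences do so for selected $u$ [1], while *weak* and *strong* influences also compare the difference with a rational cut-off [11]. An *additive synergy* prescribes the sign of
$$P(c|a,b,u)+P(c|\overline a,\overline b,u)-P(c|a,\overline b,u)-P(c|\overline a,b,u),$$
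and a *product synergy* prescribes the sign of
$$P(c|a,b,u)\,P(c|\overline a,\overline b,u)-P(c|a,\overline b,u)\,P(c|\overline a,b,u).$$

A table of rational numbers can be checked against all these relations in polynomial time. A qualitative root is subject to no relation, and we call it *free*. A root whose probability is fixed at $1/2$ is *fair*.

## 3 Semi-qualitative probabilistic networks

In an SQPN, each node carries either a rational table or a set of qualitative relations. An *assignment* chooses a table for each qualitative node, subject to its relations. Given a query $q$, an observation $e$ and an assignment with $P(e)>0$, put
$$\Delta=P(q|e)-P(q).$$

**Definition** Given an SQPN, $q$ and $e$, the problem `D-SQPN-M` asks whether some assignment has $\Delta>0$. The problem `D-SQPN-m` asks whether some assignment has $\Delta<0$.

In [3] the assignment serves as the certificate of an NP machine, so it is taken to have polynomial length. We adopt the same convention. The input lists the parent configurations of each node, and each chosen probability is a ratio of integers of at most $p(\ell)$ bits. Here $\ell$ is the input length and $p\ge1$ is any fixed polynomial. The hardness proof is valid with or without this convention.

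**Theorem 1** `D-SQPN-M` *and* `D-SQPN-m` *are* $\mathrm{NP}^{\mathrm{PP}}$*-complete.*

**Proof** For membership, guess an assignment and check the relations. Let $N$ be the number of nodes and $D$ the product of all denominators in the tables. Each of $D^NP(q,e)$, $D^NP(q)$ and $D^NP(e)$ is a sum, over complete configurations, of nonnegative integers computable in polynomial time. These are $\#\mathrm P$ functions, so binary search with a PP oracle evaluates them. This decides whether $P(e)>0$ and gives the sign of $\Delta$.

For hardness we use EMAJSAT, which is $\mathrm{NP}^{\mathrm{PP}}$-complete [6]: *given a Boolean formula $\phi(X,Y)$ in two lists of variables, is there an $x$ such that the fraction $s(x)$ of values $y$ satisfying $\phi(x,y)$ exceeds $1/2$?*

Take a new variable $E$ and read the circuit of
$$Q=\big(E\leftrightarrow\phi(X,Y)\big)$$
as an SQPN (Figure 1). The variables $X$ are free roots, $Y$ and $E$ are fair roots, and each gate carries its truth table.

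Under every assignment, $E$ is a fair coin independent of $\phi$. It agrees with $\phi$ half of the time, so $P(q)=1/2$. When it is true $Q$ equals $\phi$, so $P(q|e)=P(\phi)$. Therefore
$$\Delta=P(\phi)-\tfrac12=\sum_xP(x)\left(s(x)-\tfrac12\right).\tag{1}$$
If $\Delta>0$, then some $s(x)$ exceeds $1/2$. Conversely, if $s(x)>1/2$, giving the free roots the probabilities $0$ and $1$ that spell $x$ makes $\Delta>0$. Thus `D-SQPN-M` is hard. Negating $Q$ changes the sign of $\Delta$, so `D-SQPN-m` is hard as well. □

```
X (free) ──┐
           ├──► φ ──┐
Y (fair) ──┘        ├──► Q = (E ↔ φ)
E (fair) ───────────┘
```

Figure 1: The formula and the coin.

For comparison, the construction in [3] leads to $P(q)=P(\phi)(1-P(e))+P(e)/2$, where both $P(\phi)$ and $P(e)$ vary. That proof splits into two cases to optimize over $P(e)$, and then has to identify the optimum of $P(\phi)$ with a count of models. Identity (1) holds for all assignments at once and replaces both steps. The observation also never has probability zero, and no table is needed beyond those of coins and gates.

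## 4 Assignments of unbounded precision

In this section only, assignments may use arbitrary real numbers. Hardness is unaffected. Membership also survives for a class that contains the networks of our reduction and those of [3].

**Theorem 2** *With real assignments, both problems are* $\mathrm{NP}^{\mathrm{PP}}$*-complete for SQPNs in which $E$ is a root and there are no product synergies.*

**Proof** We show that an assignment with $\Delta>0$ can be replaced by one of polynomial length; negating the query handles $\Delta<0$. Let $\alpha$ and $\beta$ be the probabilities of $q$ when the root $E$ is set to true and to false. They do not depend on $P(e)$, and $\Delta=(1-P(e))(\alpha-\beta)$. If $E$ is free, we may therefore take $P(e)=1/2$.

The difference $\alpha-\beta$ is affine in each of the other tables, and each qualitative table ranges over a polytope. Move these tables to vertices, one at a time, without decreasing $\alpha-\beta$. The vertices have polynomial length by Cramer's rule. The proof of Theorem 1 now applies. □

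The situation changes when $E$ has parents. Let $\exists\mathbb R$ be the class of problems reducible in polynomial time to the existential theory of the reals. Kiefer and Tang [5, Lemma 5] prove that the following problem is $\exists\mathbb R$-complete: *given a polynomial $f$ of degree at most $6$ with rational coefficients, is $f(x)>0$ for some $x\in[0,1]^n$?*

**Theorem 3** *With real assignments, both problems are $\exists\mathbb R$-hard, even for networks consisting of free roots, fair roots and gates.*

**Proof** Clear denominators, so that $f$ has integer coefficients. We begin with the standard polarization of $f$. Take six copies $t=(t^1,\dots,t^6)$ of the vector of variables, and replace each monomial $x_{i_1}\cdots x_{i_d}$ by
$$\sum_\pi t^{\pi(1)}_{i_1}\cdots t^{\pi(d)}_{i_d},$$
where $\pi$ runs over the permutations of $\{1,\dots,6\}$. The resulting polynomial $F$ is multilinear, is symmetric in the copies, and satisfies $F(x,\dots,x)=720f(x)$. Let $K$ be the sum of the absolute values of its coefficients, and put
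$$V=\sum_{j<k}\|t^j-t^k\|^2,\qquad G=F-15KV.$$

For $t\in[0,1]^{6n}$, let $m$ be the mean of the six copies, and expand $F$ around $(m,\dots,m)$. The linear term vanishes, because the six partial gradients agree there and $\sum_j(t^j-m)=0$. Each coordinate of the displacement has square at most $V$. Each monomial has at most $15$ pairs of variables, so the second-order Taylor remainder is at most $15KV$. Hence
$$G(t)\le720f(m),\quad\text{with equality when the copies coincide.}\tag{2}$$
So $G$ is positive somewhere on its unit cube if and only if $f$ is.

The only monomials of $G$ that are not multilinear are the squares of the variables, each with coefficient $-\lambda$, where $\lambda=75K$. Let $g$ be the sum of all $6n$ variables. Then $H=G+\lambda g^2$ is multilinear with integer coefficients. Let $L$ be the sum of their absolute values, let $r$ be least with $2^r\ge6n(1+\lambda)+L$, and put $\varepsilon=2^{-r}$.

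Take $6n$ free roots $T$, with values in $\{0,1\}$ and probabilities $t$. Code the truth values of $Q$ and $E$ by $\pm1$, with $+1$ for true, and prescribe
$$P(Q=\sigma,E=\tau\,|\,T)=\tfrac14\left(1+\sigma\varepsilon g(T)+\tau\varepsilon\lambda g(T)+\sigma\tau\varepsilon^2H(T)\right).$$
These four numbers are nonnegative multiples of $2^{-2r-2}$, sum to one, and are computable from $T$ in polynomial time. We can thus build, in polynomial time, a circuit that draws $(Q,E)$ by comparing their cumulative sums with the binary fraction spelled by $2r+2$ fair roots.

The roots are independent and $g,H$ are multilinear. So the means of $Q$, $E$ and $QE$ are $\varepsilon g(t)$, $\varepsilon\lambda g(t)$ and $\varepsilon^2H(t)$, and
$$4\big(P(q,e)-P(q)P(e)\big)=\operatorname{Cov}(Q,E)=\varepsilon^2G(t).\tag{3}$$
The left side is positive exactly when $P(e)>0$ and $\Delta>0$. This gives the reduction to `D-SQPN-M`, and negating $Q$ gives the other one. □

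Theorem 1 for arbitrary real assignments would therefore imply $\exists\mathbb R\subseteq\mathrm{NP}^{\mathrm{PP}}$. Recent preprints place $\exists\mathbb R$ in the counting hierarchy [8, 9]. The better of their bounds lies in its fourth level, whereas $\mathrm{NP}^{\mathrm{PP}}$ lies in the second. The next example shows, with no complexity assumption, that guessing a list of fractions cannot handle the real version.

**Example 1** Fix $x_0=1/4$ and let
$$f(x)=x_n^2-64\sum_{i=1}^n(x_i-x_{i-1}^2)^2.$$
This polynomial is positive at the point $z_i=4^{-2^i}$. If $f(x)>0$ with $x\in[0,1]^n$, then $x_n>0$ and $|x_i-x_{i-1}^2|<x_n/8$ for all $i$. Induction gives $x_i\le1/4$ and
$$|x_i-z_i|\le\tfrac12|x_{i-1}-z_{i-1}|+x_n/8\le x_n/4.$$
Thus $0<x_n\le\frac43z_n$. The network built from $f$ in Theorem 3 has size polynomial in $n$ and admits $\Delta>0$. By (2) and (3), every assignment with $\Delta>0$ gives some root a probability in $(0,\,8\cdot4^{-2^n}]$. A fraction in this interval has exponentially many bits.

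## 5 Conclusion

This paper makes two points.

First, the hardness of SQPN inference follows from comparing a formula with a fair coin. The influence of the coin on the comparison is the bias of the formula, so identity (1) settles both decision problems.

Second, the matching upper bound concerns assignments of polynomial length. It extends to real assignments when the evidence is a root and the relations are linear. Extending it to real assignments in all SQPNs would imply $\exists\mathbb R\subseteq\mathrm{NP}^{\mathrm{PP}}$.
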